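# Ridgelet Thresholding and the Sampling of Bandlimited Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much machinery is needed to show that ridgelet thresholding approximates the ridge spaces $R^s_{p,q}$ with the best possible exponent? Candès' proof rests on the almost diagonality of the ridgelet Gram matrix and on an orthogonalization of the frame. We show that neither is needed. Ridgelet coefficients are, up to a change of profile, samples of a single bandlimited function of $d+1$ variables, and this gives the rate $n^{-s/d}$ for all $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$. The lower bound comes from an integration by parts along hyperplanes. For dictionaries of polynomial size, the lower bound originally stated is too strong by a logarithm. We prove the corrected bound and show that it is attained.

## §1. Introduction

### 1.1 The problem

In [4], Candès studies a scale of spaces defined through the ridgelet transform. The central result proved there, Theorem 9.2, says that keeping the $n$ largest terms of a ridgelet series approximates a ball of $R^s_{p,q}$ to within $O(n^{-s/d})$, and that no dictionary of reasonable size does better. Our purpose is to give a short proof. We also give a short proof of the comparison with neural networks outlined in [4, Theorem 5.1]. The curvelet theorems, which [4] quotes without proof, are not considered.

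### 1.2 Earlier work

The upper bound in [4] starts from a reproducing formula, which is cut into Voronoi cells. The interaction of two ridgelets is estimated at arbitrary scales, orientations and locations, and then summed (Lemmas 14.1–14.3). Interpolation gives a bounded operator on sequence spaces for $p,q\ge1$ (Lemma 9.5). The embedding into $L_2$ and the equivalence of homogeneous and inhomogeneous norms are taken from the thesis [2]. The lower bound relies on a hypercube of orthogonalized ridgelets constructed in [5].

We know of no later proof. Recent work on Radon-domain spaces, such as [7], concerns other classes and other approximants.

### 1.3 The idea

Let $f$ be supported in the unit ball, and let $\varphi$ be bandlimited. Write the ridgelet transform in terms of a weight and a bias, as Murata [9] does:
$$F(a,t)=\int f(x)\,\varphi(a\cdot x-t)\,dx,\qquad (a,t)\in\mathbb R^d\times\mathbb R. \tag{1.1}$$
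Then $F$ is *exactly bandlimited in all $d+1$ variables*. In these coordinates the ridgelet grid has boundedly many points in each unit ball. The Plancherel–Pólya inequality therefore bounds the samples by an integral, and two different orientations never have to be compared.

This observation has predecessors. The construction of ridgelet frames in [3] uses sampling theory for $\hat f$, and the approximate bandlimitedness of the Radon transform is standard in tomography [10].

For the lower bound we use nearly orthogonal ridge functions, as do [5], [8] and [12]. We need only a separated set rather than an exact cube, so nothing has to be orthogonalized.

## §2. Ridgelets and Ridge Spaces

### 2.1 Definitions

Let $D$ be the open unit ball of $\mathbb R^d$, $d\ge2$. Functions on $D$ are real valued and extended by zero. Fix $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$, and put
$$\kappa=s+d/2,\qquad \gamma=\kappa+1/2-1/p,\qquad \tau=d/\kappa .$$
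The condition on $s$ says that $\tau<\min(p,2)$. In particular, $\kappa>d/p$ and $\gamma>0$. Implied constants depend only on the parameters, the profiles and the frame. The letter $M$ denotes an exponent that may be taken as large as we please, at the cost of the constants.

*The spaces.* Fix $\varphi\in\mathcal S(\mathbb R)$ with $\hat\varphi$ supported in $1/2\le|\xi|\le2$ and bounded away from zero on $3/5\le|\xi|\le5/3$. With $F$ as in (1.1), set
$$N(r)=\|F(ru,t)\|_{L_p(\mathbf S^{d-1}\times\mathbb R,\ du\,dt)} .$$
The quasi-norm of [4, (9.1)] is the $\ell_q(\mathbb Z)$ norm of $2^{j\kappa}\|R_j\|_{L_p}$, where $R_j(u,b)=2^{j/2}F(2^ju,2^jb)$. Substituting $t=2^jb$ gives
$$\|f\|_{\dot R^s_{p,q}}=\big\|\big(2^{j\gamma}N(2^j)\big)_{j\in\mathbb Z}\big\|_{\ell_q}. \tag{2.1}$$
We write $\mathcal F$ for the unit ball of the closure of $C_0^\infty(D)$ in this quasi-norm. Other radii follow by homogeneity.

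*The frames.* A profile $\psi$ has *order $m$* if it is $C^m$, its derivatives of orders $0,\dots,m$ decay faster than any power, and its moments of degree less than $m$ vanish. Ridgelets are the functions
$$\psi_R(x)=2^{j/2}\psi(2^ju_{j,\ell}\cdot x-k),\qquad R=(j,\ell,k),\quad j\ge j_0,\ k\in\mathbb Z .$$
Here $\psi$ is real, and any ball of radius $2^{-j}$ contains a bounded number of the unit vectors $u_{j,\ell}$. Thus there are $O(2^{j(d-1)})$ directions at scale $j$. We write $|R|=j$ and $\alpha_R=\langle f,\psi_R\rangle$.

As in [4], the system is assumed to be a frame for $L_2(\Omega)$, for some bounded $\Omega\supset D$. This means that $\|\alpha\|_{\ell_2}\asymp\|f\|_2$ on $L_2(\Omega)$. Such frames are constructed in [3]. Let $(\tilde\psi_R)$ be the dual frame, and let $f_n^R$ retain the terms of $f=\sum\alpha_R\tilde\psi_R$ with the $n$ largest coefficients. If $|\alpha|_{(i)}$ is the $i$th largest modulus, the frame property gives
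$$\|f-f_n^R\|_{L_2(\Omega)}^2\lesssim\sum_{i>n}|\alpha|_{(i)}^2 . \tag{2.2}$$

### 2.2 The theorem

Let $d_n(\mathcal F,\mathcal D)$ be the supremum, over $f\in\mathcal F$, of the $L_2(D)$ error of best $n$-term approximation from a dictionary $\mathcal D$.

**Theorem 2.1.** *Let $0<p,q\le\infty$ and $s>d(1/p-1/2)_+$. Then $\mathcal F\subset L_2(D)$, and the following hold.*

- *If $\psi$ has order at least $4s+2d+9$, then*
$$\sup_{f\in\mathcal F}\|f-f_n^R\|_{L_2(D)}\lesssim n^{-s/d}. \tag{2.3}$$
- *For small $\epsilon$, the Kolmogorov $\epsilon$-entropy of $\mathcal F$ is at least $c\,\epsilon^{-d/s}$. Every finite dictionary with $\#\mathcal D\ge n$ obeys*
$$d_n(\mathcal F,\mathcal D)\gtrsim\big(n\log(e\,\#\mathcal D/n)\big)^{-s/d}. \tag{2.4}$$

The upper bound and the entropy bound are those of [4]. The dictionary bound differs in one respect. For dictionaries of size polynomial in $n$, (2.4) gives $(n\log n)^{-s/d}$, whereas [4, (9.5)] asserts $n^{-s/d}$. Either bound shows that the exponent $s/d$ is optimal. The version without the logarithm is false, however, as the following result shows.

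**Proposition 2.2.** *There are dictionaries $\mathcal D_n$ with $\#\mathcal D_n\lesssim n^C$ and $d_n(\mathcal F,\mathcal D_n)\lesssim(n\log n)^{-s/d}$.*

This is proved in the Appendix. It plays no part in the proof of Theorem 2.1.

## §3. The Upper Bound

### 3.1 Two classical lemmas

The first lemma is the univariate $\varphi$-transform of Frazier and Jawerth [6]. The second is a local form of the Plancherel–Pólya–Nikolskii inequality; see [11] and [14, Chapter 1]. We include their proofs.

**Lemma 3.1.** *If $\eta$ has order $2Q+1$, where $Q\ge2$ is an integer, then*
$$\eta(y)=\sum_{i,n\in\mathbb Z}c_{i,n}\,\varphi(2^iy-n),\qquad |c_{i,n}|\lesssim 2^{-Q|i|}(1+|n|)^{-Q}.$$
*The constant is uniform over the profiles $\eta=\varphi(\mu\,\cdot)$, $1\le\mu\le2$.*

**Proof:** Put $\theta=\overline{\hat\varphi}/\sum_i|\hat\varphi(2^{-i}\cdot)|^2$ and $m_i(\omega)=2^i\hat\eta(2^i\omega)\theta(\omega)$. Then
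$$\hat\eta(\xi)=\sum_i2^{-i}m_i(2^{-i}\xi)\,\hat\varphi(2^{-i}\xi).$$
Smoothness and vanishing moments give $|\xi^l\hat\eta^{(l)}(\xi)|\lesssim\min(|\xi|,|\xi|^{-1})^{Q+1}$ for $l\le Q$. Hence $\|m_i\|_{C^Q}\lesssim2^{-Q|i|}$. Since $m_i$ is supported in $[-2,2]$, its Fourier coefficients $c_{i,n}$ on $[-\pi,\pi]$ obey the stated bound. Insert the Fourier series and invert the Fourier transform. □

**Lemma 3.2.** *Let $H$ be a continuous function of polynomial growth on $\mathbb R^{d+1}$ with spectrum in the ball of radius $3$. For $0<p<\infty$,*
$$|H(z)|^p\lesssim\int|H(y)|^p\,(1+|y-z|)^{-M}\,dy .$$

**Proof:** Take $\chi\in\mathcal S$ with $\chi(0)=1$ and spectrum in the unit ball. The function $G=H\chi(\cdot-z)$ is bounded and integrable, and has spectrum in the ball of radius $4$. Thus $G=G*\Phi$ for a fixed $\Phi\in\mathcal S$. For $p\ge1$, Hölder's inequality gives $\|G\|_\infty\lesssim\|G\|_p$. For $p<1$, the same bound follows from $\|G\|_\infty\lesssim\|G\|_1\le\|G\|_\infty^{1-p}\|G\|_p^p$. Finally, $H(z)=G(z)$. □

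### 3.2 The coefficients at one scale

**Lemma 3.3.** *Suppose that $f\in L_2(D)$ and $N(2^j)\le2^{-j\gamma}$ for all $j\in\mathbb Z$. Then*
$$\|(\alpha_R)_{|R|=j}\|_{\ell_p}\lesssim2^{j(d/p-\kappa)},\qquad j\ge j_0. \tag{3.1}$$

**Proof:** Let $Q=\lceil2\kappa\rceil+3$, so that $\psi$ has order $2Q+1$. We sum series using the subadditivity of $\|\cdot\|_p^{\min(p,1)}$. The sums over $n$ converge because $Q\min(p,1)>1$.

*Step 1: from dyadic radii to all radii.* Write $\rho=\mu2^j$ with $1\le\mu\le2$. Lemma 3.1, applied to $\varphi(\mu\,\cdot)$, gives
$$F(\rho u,t)=\sum_{i,n}c_{i,n}\,F(2^{i+j}u,\ 2^it/\mu+n).$$
The function multiplying $c_{i,n}$ has $L_p$ norm $(\mu2^{-i})^{1/p}N(2^{i+j})\lesssim2^{-i(\kappa+1/2)}2^{-j\gamma}$. Since $Q>\kappa+1/2$,
$$N(\rho)\lesssim\rho^{-\gamma}\qquad\text{for all }\rho>0. \tag{3.2}$$

*Step 2: sampling.* By Fourier inversion,
$$F(a,t)=\frac1{2\pi}\int_D\int_{-2}^2f(x)\,\hat\varphi(\xi)\,e^{\mathbf i(\xi x\cdot a-\xi t)}\,d\xi\,dx .$$
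So $F$ is bounded and has spectrum in the ball of radius $3$. Let $K$ be the integer with $\gamma\le2K<\gamma+2$, and put $H=|a|^{2K}F$. The polynomial factor does not enlarge the spectrum, and it cancels the singularity of (3.2) at the origin.

Let $Z$ be a family of points on the cylinder $|a|=r$, with at most $\nu$ of them in any unit ball. For $y=(a,t)$ we have
$$\sum_{z\in Z}(1+|y-z|)^{-M-d-2}\lesssim\nu\,\big(1+\big||a|-r\big|\big)^{-M}.$$
Sum Lemma 3.2 over $Z$, pass to polar coordinates, and use (3.2):
$$\sum_{z\in Z}|H(z)|^p\lesssim\nu\int_0^\infty\frac{\rho^{d-1+2Kp}N(\rho)^p}{(1+|\rho-r|)^M}\,d\rho\lesssim\nu\,(1+r)^{d-1+(2K-\gamma)p}.$$
With $\beta=\gamma-(d-1)/p=\kappa+1/2-d/p$, this reads
$$\|F\|_{\ell_p(Z)}\lesssim\nu^{1/p}\,W(r),\qquad W(r)=r^{-2K}(1+r)^{2K-\beta}. \tag{3.3}$$
For $p=\infty$, (3.3) is immediate from (3.2). Since $0<\beta\le2K$, we have $W(2^ir)\le2^{2K|i|}W(r)$.

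*Step 3: change of profile.* Lemma 3.1, now applied to $\psi$, gives
$$\alpha_{j,\ell,k}=2^{j/2}\sum_{i,n}c_{i,n}\,F(2^{i+j}u_{j,\ell},\ 2^ik+n).$$
Fix $i,n,j$ and let $\ell,k$ vary. The sample points lie on the cylinder of radius $2^{i+j}$. They arise from the points $(2^ju_{j,\ell},k)$ by a dilation by $2^i$ and a translation, so (3.3) applies with $\nu\lesssim2^{(d+1)|i|}$. Because
$$2K+(d+1)/p<\kappa+5/2+d/p<Q,$$
the sum over $i$ converges. We obtain $\|(\alpha_R)_{|R|=j}\|_{\ell_p}\lesssim2^{j/2}W(2^j)\lesssim2^{j(1/2-\beta)}$, which is (3.1). □

### 3.3 Thresholding

**Proof of (2.3):** Let $f\in L_2(D)$ have quasi-norm at most $1$. By (2.1), Lemma 3.3 applies. For a constant $B\ge2$ to be chosen, call $R$ *inner* if $|k|\le B2^j$, and *outer* otherwise.

There are $O_B(2^{jd})$ inner indices at scale $j$. Let $n_j(\delta)$ count those with $|\alpha_R|\ge\delta$, and put $p_0=\min(p,2)$. By (3.1) and the inequalities of Hölder and Chebyshev,
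$$n_j(\delta)\le C_B\,2^{jd}\min\big(1,(2^{j\kappa}\delta)^{-p_0}\big). \tag{3.4}$$
As $\kappa p_0>d$, summing two geometric series gives $\sum_jn_j(\delta)\le C_B\,\delta^{-\tau}$. The inner coefficients are therefore bounded in weak-$\ell_\tau$. Since $\tau<2$, they are also bounded in $\ell_2$.

For an outer index, $|2^ju_{j,\ell}\cdot x-k|\ge|k|/2$ on $D$, so
$$|\alpha_R|\lesssim2^{j/2}|k|^{-M}\|f\|_2 . \tag{3.5}$$
For $M$ large, the numbers $2^{j/2}|k|^{-M}$ are $\ell_\tau$-summable over the outer indices, and their $\ell_2$ norm $\epsilon(B)$ tends to zero as $B\to\infty$. The frame inequality gives
$$\|f\|_2\le C_B+C\,\epsilon(B)\,\|f\|_2 .$$
Fixing $B$ large, we conclude that $\|f\|_2\lesssim1$. By (3.5), the whole sequence $\alpha$ is now bounded in weak-$\ell_\tau$, that is, $|\alpha|_{(i)}\lesssim i^{-s/d-1/2}$. Inequality (2.2) yields the rate $n^{-s/d}$.

We have also shown that $\|f\|_2\lesssim\|f\|_{\dot R^s_{p,q}}$ for $f\in L_2(D)$. A sequence in $C_0^\infty(D)$ that is Cauchy in the quasi-norm thus has a limit in $L_2(D)$. The transforms (1.1) converge pointwise, so by Fatou's lemma the sequence converges to that limit in the quasi-norm too. Hence $\mathcal F\subset L_2(D)$, and the argument covers all of $\mathcal F$. □

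## §4. The Lower Bounds

### 4.1 A large separated set

**Lemma 4.1.** *For every large even integer $\lambda$, the class $\mathcal F$ contains at least $\exp(c\lambda^d)$ functions with $L_2$ norms at most $C\lambda^{-s}$ and mutual distances at least $c\lambda^{-s}$.*

**Proof:** Let $A\ge1$ be a constant to be chosen, and let $\lambda\ge A$. On the sphere of radius $\lambda$, take a maximal family $a_1,\dots,a_L$ with $|a_\ell\pm a_{\ell'}|\ge A$ for $\ell\ne\ell'$. Then $L\asymp(\lambda/A)^{d-1}$. For a unit vector $u$, put $\Delta_\ell(u)=1+\min_\pm|a_\ell\pm\lambda u|$. A ball of radius $r\ge A$ contains $O((r/A)^{d-1})$ of the points, and so
$$\sum_\ell\Delta_\ell(u)^{-d}\lesssim1,\qquad\sum_{\ell:\,\ell\ne\ell'}\Delta_\ell(a_{\ell'}/\lambda)^{-d}\lesssim A^{-d}, \tag{4.1}$$
with constants independent of $A$.

Let $h$ be the $d$th derivative of a nonzero function in $C_0^\infty(0,1)$. Let $w\in C_0^\infty(D)$ equal $1$ on $|x|\le3/4$. With $m=L\lambda/2$ and $\varepsilon\in\{-1,0,1\}^m$, define
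$$g_\varepsilon(x)=\sum_{\ell=1}^Lw(x)\,G_\ell(a_\ell\cdot x),\qquad G_\ell(y)=\sum_{0\le k<\lambda/2}\varepsilon_{\ell,k}\,h(y-k).$$

We need one estimate. For $v\in C_0^\infty(D)$ and each fixed $i\ge0$,
$$\Big|\int_{u\cdot x=y}v(x)\,G_\ell^{(i)}(a_\ell\cdot x)\,dx\Big|\lesssim\|v\|_{C^d}\,\Delta_\ell(u)^{-d}. \tag{4.2}$$
Indeed, $G_\ell^{(i)}$ is bounded, and it is the $d$th derivative of a bounded function. The projection of $a_\ell$ on $u^\perp$ has length at least $(\Delta_\ell(u)-1)/\sqrt2$. If this length exceeds $1$, integrate by parts $d$ times in the direction of the projection. Otherwise use the trivial bound.

*The $L_2$ norm.* Expand $\|g_\varepsilon\|_2^2$, and compute the $(\ell,\ell')$ term by slicing perpendicularly to $a_{\ell'}$. The sum of the diagonal terms is comparable to $\lambda^{-1}\sum\varepsilon_{\ell,k}^2$. By (4.1) and (4.2) with $v=w^2$, the other terms total $O(LA^{-d})$. We may therefore fix $A$ so large that
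$$\|g_\varepsilon\|_2^2\lesssim L\ \text{ always},\qquad\|g_\varepsilon\|_2^2\gtrsim L\ \text{ if }\ \sum\varepsilon_{\ell,k}^2\ge m/4. \tag{4.3}$$

*The ridge norm.* Let $P(u,y)=\int_{u\cdot x=y}g_\varepsilon$ be the Radon transform, which vanishes for $|y|\ge1$. Its derivative $\partial_y^nP$ is the integral of $(u\cdot\nabla)^ng_\varepsilon$ over the same hyperplane. Leibniz' rule, (4.2) and (4.1) give $|\partial_y^nP|\lesssim\lambda^n$ for each $n\ge0$.

The transform (1.1) of $g_\varepsilon$ is
$$F(ru,t)=\int_{-1}^1P(u,y)\,\varphi(ry-t)\,dy .$$
For any $\eta\in\mathcal S$, the integral $\int_{-1}^1|\eta(ry-t)|\,dy$ is $O((1+r)^{-1})$ for all $t$, and $O(|t|^{-M})$ for $|t|>2(1+r)$. Also, $\varphi$ has Schwartz primitives of all orders. Integrating by parts $n$ times when $r>\lambda$, we get
$$N(r)\lesssim(1+r)^{1/p-1}\min(1,\lambda/r)^n .$$
Thus $r^\gamma N(r)$ is $O(r^\gamma)$ for $r\le1$, and $O(r^{\kappa-1/2}\min(1,\lambda/r)^n)$ for $r\ge1$. Taking $n>\kappa$ and summing over dyadic $r$ gives
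$$\|g_\varepsilon\|_{\dot R^s_{p,q}}\lesssim\lambda^{\kappa-1/2}\asymp\lambda^s\sqrt L. \tag{4.4}$$

*The selection.* By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of $\{0,1\}^m$. A maximal $m/4$-separated subset therefore has at least $e^{m/8}$ elements (the Gilbert–Varshamov argument). Multiply the corresponding $g_\varepsilon$ by $c\lambda^{-s}L^{-1/2}$. Since $g_\varepsilon-g_{\varepsilon'}=g_{\varepsilon-\varepsilon'}$ and $m\asymp\lambda^d$, the lemma follows from (4.3) and (4.4). □

### 4.2 Counting

The entropy bound follows by taking $\lambda$ to be a small multiple of $\epsilon^{-1/s}$. A ball of radius $\epsilon$ then contains at most one function from Lemma 4.1.

The passage to dictionaries is a standard volume count; compare Temlyakov [13, Theorem 3.1]. Suppose that $d_n(\mathcal F,\mathcal D)<c\lambda^{-s}/4$, with $c$ as in Lemma 4.1. Project each function of the lemma onto a best subspace spanned by $n$ elements of $\mathcal D$. The projections have norms at most $C\lambda^{-s}$ and mutual distances at least $c\lambda^{-s}/2$. Comparing volumes, each subspace holds at most $C_1^n$ of them. There are at most $(e\,\#\mathcal D/n)^n$ subspaces, so
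$$c\lambda^d\le n\log(C_1e\,\#\mathcal D/n).$$
This fails when $\lambda^d$ is a sufficiently large constant multiple of $n\log(e\,\#\mathcal D/n)$. Hence (2.4) holds, and Theorem 2.1 is proved. □

## §5. Comparison with Neural Networks

Integration by parts along a ridge also gives Theorem 5.1 of [4]. We follow Candès in reducing it to the sparsity of a single neuron. We prove that sparsity directly, without a wavelet expansion or the Gram matrix.

Assume that $\psi$ has every order and that $\Omega\supset2D$. Let $\sigma$ be smooth away from $0$, with $t^i\sigma^{(i)}(t)$ bounded for each $i\ge0$. The logistic function, the Heaviside function and all Schwartz functions qualify.

**Theorem 5.1.** *Let $f\in L_2(D)$. Suppose that $\|f-f_n\|_{L_2(2D)}=O(n^{-r})$, where $f_n$ is a combination of $n$ neurons $\sigma(v\cdot x-t)$ with coefficients $O(n^C)$. Then $\|f-f_n^R\|_{L_2(2D)}=O(n^{-r+\delta})$ for every $\delta>0$.*

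**Proof:** Take $w\in C_0^\infty(2D)$ equal to $1$ on $D$. In rotated coordinates a neuron has the form $S(x_1-b)$, with $|S^{(i)}(y)|\lesssim|y|^{-i}$ uniformly over all neurons. Put $\lambda=2^j$, $a=\lambda u_{j,\ell}=(a_1,a')$ and $E=|k-a_1b|$. We claim that
$$I:=\Big|\int w(x)S(x_1-b)\,\psi(a\cdot x-k)\,dx\Big|\lesssim\lambda^{-1}\big[(1+|a'|+E)^{-M}+\lambda^{-M}\big]. \tag{5.1}$$

Note that $\psi$ has Schwartz primitives of all orders, and that $\int_{2D}|\eta(a\cdot x-k)|\,dx\lesssim\lambda^{-1}\|\eta\|_1$. The neuron is constant in the direction $(0,a')$, and integration by parts in that direction gives $I\lesssim\lambda^{-1}(1+|a'|)^{-M}$. This proves (5.1) when $E\le8(1+|a'|)$.

Otherwise, split $wS$ with a smooth cutoff into two pieces.

- The first is supported where $|x_1-b|\le E/(4\lambda)$. There $|a\cdot x-k|\ge E/2$, so it contributes $O(\lambda^{-1}E^{-M})$.
- The second is supported where $|x_1-b|\ge E/(8\lambda)$, and its derivatives of order $M$ are $O((1+\lambda/E)^M)$. Integration by parts in the direction $a$ bounds its contribution by $O(\lambda^{-1}(\lambda^{-1}+E^{-1})^M)$.

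This proves the claim.

At scale $j$, only $O(\rho^d)$ pairs $(\ell,k)$ have $1+|a'|+E\le\rho$. Use (5.1) for the $O(\lambda^d)$ pairs with $|k|\le4\lambda$, and the trivial bound $I\lesssim|k|^{-M}$ for the rest. For every $p>0$ we find
$$\sum_{|R|=j}|\langle wS,\psi_R\rangle|^p\lesssim2^{-jp/2}.$$
So the coefficient sequences of windowed neurons are uniformly bounded in each $\ell_p$. Each of them is therefore within $O(m^{-M})$, in $\ell_2$, of a sequence with $m$ nonzero entries.

Take $m=\lceil n^\epsilon\rceil$, and note that $\|f-wf_n\|_2=O(n^{-r})$. Then $\alpha(f)$ is within $O(n^{-r}+n^{1+C-\epsilon M})$ of a sequence with at most $2n^{1+\epsilon}$ nonzero entries. For $M$ large, (2.2) gives the rate $n^{-r/(1+\epsilon)}$, and $\epsilon>0$ is arbitrary. □

## §6. Discussion

Lemma 3.3 does not use the frame property. It holds for any system of directions that do not cluster, and it treats $p<1$ together with $p\ge1$. The frame enters only in §3.3, to pass from coefficients back to functions. The lower bounds do not involve the frame at all.

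## §7. Appendix: The Logarithm Is Necessary

A dictionary of polynomial size can store any pattern of $O(\log n)$ bits as a single element. We combine this remark with the fact that quantized sequences of Besov type can be coded without a logarithmic loss, an idea familiar from Birgé and Massart [1].

**Proof of Proposition 2.2:** Fix a frame as in Theorem 2.1. Let $m=2^{Jd}$ and $\delta=2^{-J\kappa}$. For $f\in\mathcal F$, round $\alpha_R/\delta$ toward zero to an integer $z_R$. The weak-$\ell_\tau$ bound of §3.3 gives
$$\Big\|f-\delta\sum_Rz_R\tilde\psi_R\Big\|_2^2\lesssim\sum_R\min(|\alpha_R|,\delta)^2\lesssim m^{-2s/d}.$$
By (3.1) and (3.5), $z_R\ne0$ forces $2^j$, $|k|$ and $|z_R|$ to be at most $m^C$. Put every $\tilde\psi_R$ with $2^j,|k|\le m^C$ in the dictionary. By (3.5), the outer coefficients are bounded in $\ell_{\tau/2}$, so only $O(\sqrt m)$ outer $z_R$ are nonzero. We use these terms one at a time.

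List the inner indices by increasing scale. Let $z_1,z_2,\dots$ be the nonzero entries, and let $g_i\ge1$ be the distance in the list from the preceding nonzero entry, or from position zero. Give the $i$th entry the cost $\log(4|z_i|g_i)$, which is $O(\log m)$.

The total cost is $O(m)$. Indeed, there are $O(m)$ entries, and the $i$th largest modulus is $O((m/i)^{1/\tau})$, so $\sum\log(4|z_i|)\lesssim m$. By (3.4), the number $n_j$ of entries at scale $j$ is $O(m2^{-c|j-J|})$ for some $c>0$. Their gaps total $O(2^{jd})$. By concavity,
$$\sum_i\log g_i\le\sum_jn_j\log\frac{C2^{jd}}{n_j}\lesssim m\sum_j2^{-c|j-J|}(1+|j-J|)\lesssim m .$$

We can thus cut the entries into $O(m/\log m)$ consecutive blocks, each of cost at most $C\log m$. A block is determined by its starting position, for which there are polynomially many choices, and by its list of pairs $(z_i,g_i)$. Since
$$\sum_{z\ne0,\ g\ge1}(4|z|g)^{-2}<1/2,$$
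the sum of $e^{-2\,\mathrm{cost}}$ over all nonempty lists is at most $1$. So at most $m^{2C}$ lists have cost at most $C\log m$.

Add to the dictionary the function $\sum z_R\tilde\psi_R$ of every possible block. The dictionary does not depend on $f$, has size polynomial in $m$, and achieves error $O(m^{-s/d})$ with $O(m/\log m)$ terms. Take $m$ to be a small multiple of $n\log n$. □

## References

1. Birgé, L., and P. Massart, An adaptive compression algorithm in Besov spaces, Constr. Approx. **16** (2000), 1–36.
2. Candès, E. J., Ridgelets: theory and applications, PhD thesis, Stanford University, 1998.
3. Candès, E. J., Harmonic analysis of neural networks, Appl. Comput. Harmon. Anal. **6** (1999), 197–218.
4. Candès, E. J., New ties between computational harmonic analysis and approximation theory, in *Approximation Theory X*, C. K. Chui, L. L. Schumaker, and J. Stöckler (eds.), Vanderbilt University Press, 2002, 87–153.
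5. Candès, E. J., Ridgelets: estimating with ridge functions, Ann. Statist. **31** (2003), 1561–1599.
6. Frazier, M., and B. Jawerth, Decomposition of Besov spaces, Indiana Univ. Math. J. **34** (1985), 777–799.
7. He, J., and Z. Tian, Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks, arXiv:2606.24795, 2026.
8. Makovoz, Y., Random approximants and neural networks, J. Approx. Theory **85** (1996), 98–109.
9. Murata, N., An integral representation of functions using three-layered networks and their approximation bounds, Neural Networks **9** (1996), 947–956.
10. Natterer, F., *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.
11. Plancherel, M., and G. Pólya, Fonctions entières et intégrales de Fourier multiples, Comment. Math. Helv. **10** (1938), 110–163.
12. Siegel, J. W., and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, arXiv:2101.12365, 2021.
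13. Temlyakov, V. N., An inequality for the entropy numbers and its application, arXiv:1301.7624, 2013.
14. Triebel, H., *Theory of Function Spaces*, Birkhäuser, 1983.
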